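\documentclass[10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Esp}{E_{\mathrm{sp}}}
\newcommand{\Ca}{\mathsf{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Metrics Game with Arbitrary Codes:\\ The Price of Mismatch on Positive Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When input and output are binary, one of two fixed additive metrics decodes constant composition codes as well as maximum likelihood (ML). We ask which metrics can replace ML on larger alphabets, when the code is arbitrary and may be designed for the metric. We treat discrete memoryless channels with positive transition probabilities, under a rank condition that always holds for binary inputs. Let $\theta$ be the angle between the metric and the log-likelihood. For a fixed composition, and at rates between the critical rate and the mutual information, we show that the best code loses between $c\theta^2/\log^C(10/\theta)$ and $C\theta^2$ in error exponent. Thus only metrics equivalent to ML are optimal, and no code reduces the loss of random coding by more than a polylogarithmic factor. When the capacity-achieving input uses every letter, the same metrics are the only ones that attain the dispersion. The main tool is a theorem stating that a code within $\epsilon$ of the sphere-packing exponent is within $\epsilon\log^C(1/\epsilon)$ of an optimal covering.
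\end{abstract}

\section{Introduction}

A receiver that does not know the law of a discrete memoryless channel (DMC) may still decode with a few fixed additive metrics. Abbe and Pulikkoonattu \cite{AP} formulated the choice of these metrics as a game against nature. They showed that two metrics lose nothing when input and output are binary, and asked about larger alphabets. Their rates come from random coding, but a designer may use any code and may tailor it to the metrics. We study what this freedom is worth.

\subsection{Universality}
A decoder is usually called universal if it attains the random coding exponent of maximum likelihood (ML) decoding without knowing the channel \cite{FL}. The maximum mutual information (MMI) decoder is the standard example \cite{CKbook}. The weaker requirement of attaining the same rate is used in \cite{AP,AZ}. We use the exponent, and also the second-order coding rate.

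These criteria differ once codes are arbitrary. Take two parallel binary symmetric channels with distinct crossover probabilities in $(0,1/2)$, and decode by Hamming distance. This is not ML, yet a product of two codes achieves capacity \cite{Lap}. So a structured code can remove the whole rate loss of a wrong metric. The question is whether it can do the same for finer measures of performance.

\subsection{Linearity and mismatch}
A linear decoder maximizes $\sum_j d(x_j,y_j)$ over the codewords. Csisz\'ar and K\"orner \cite{CK} gave an achievable exponent for every metric $d$, and achievable second-order rates appear in \cite{SMG}. The mismatch capacity for binary input and output is in \cite{CN}.

Converses are much harder. Balakirsky's claim \cite{Bal} that random coding gives the best rate for binary inputs was refuted in \cite{SSMG}. His key step, which transfers errors between two channels with the same output distribution, is itself false \cite{Sca}. The closest results to ours are the upper bounds on the mismatched reliability function due to Asadi Kangarshahi and Guill\'en i F\`abregas \cite{KG} and to Somekh-Baruch \cite{SB}, and the zero-rate bound of \cite{BGD}. They are tight in certain cases. To our knowledge, they are not known to separate every non-ML metric from ML, or to give the order of the loss under a small mismatch.

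\subsection{Optimal linear decoders}
We answer both questions for channels with positive entries that satisfy a rank condition. The condition is automatic for binary inputs.

Theorem \ref{thm:exp} shows that, at a fixed composition and above the critical rate, a metric at angle $\theta$ from the log-likelihood costs $\theta^2$ in exponent under the best code, up to a power of $\log(10/\theta)$. Theorem \ref{thm:disp} shows that such a metric costs at least order $\sqrt n$ nats at fixed error probability, if $\theta>0$ and the capacity-achieving input has full support. We then remove the composition constraint for binary inputs and for channels with a unique optimal input distribution. Finally, we find the order of the value of the exponent version of the metrics game, up to logarithms.

Section \ref{sec:known} fixes notation and recalls the results we use. Section \ref{sec:problem} states the problem, and Section \ref{sec:results} contains the results and their proofs.

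\section{Known results for DMC}\label{sec:known}

The alphabets $\X,\Y$ are finite, logarithms are natural, and the channel $W$ has positive entries. An input distribution $P$ and a channel $V$ have joint distribution $P\circ V$ and output distribution $PV$. We write $\ip{f}{g}$ and $|f|$ for the Euclidean inner product and norm, and $f^n(x,y)=\sum_j f(x_j,y_j)$. The joint type of $(x,y)$ is $\hat P_{(x,y)}$.

A code has codewords $x_1,\dots,x_N\in\X^n$. The message $M$ is uniform, and $X=x_M$ has letters $X_j$. A \emph{$(P,R)$-sequence} is a sequence of constant composition codes, defined for infinitely many $n$, with types $P_n\to P$ and $n^{-1}\log N\to R$. Its exponent under a given decoder is $\liminf(-n^{-1}\log P_e)$, where $P_e$ is the average error probability. This exponent is at most \cite{CKbook}
\[
\Esp(R,P,W)=\min_{V:\,I(P,V)\le R}D(V\|W|P).
\]

Let $P$ be positive and $0<R<I(P,W)$. Write $E=\Esp(R,P,W)$, let $V_*$ be the minimizer, and put
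\[
Q=PV_*,\quad \mu_*=P\circ V_*,\quad \imath(x,y)=\log\frac{V_*(y|x)}{Q(y)}.
\]
The channel $V_*$ is positive and $\ip{\imath}{\mu_*}=R$. For a Lagrange multiplier $\rho>0$ and some function $z$,
\begin{equation}\label{kkt}
\log\frac{V_*(y|x)}{W(y|x)}=z(x)-\rho\,\imath(x,y),\quad \ip{z}{P}=E+\rho R.
\end{equation}
Both $V_*$ and $\rho$ are continuous in $(W,P,R)$. The condition $\rho\le1$ says that $R$ is at least the critical rate for $P$. By \eqref{kkt}, every $\mu$ with input marginal $P$ satisfies
\begin{equation}\label{pyth}
D(\mu\|P\circ W)=E+D(\mu\|\mu_*)-\rho\ip{\imath}{\mu-\mu_*}.
\end{equation}

\begin{lemma}[Csisz\'ar and K\"orner \cite{CK,CKbook}]\label{lem:ck}
For $0<R<H(P)$ there is a single $(P,R)$-sequence with the following properties for all $W$ and $d$. The linear decoder with metric $d$, with ties counted as errors, has exponent at least
\begin{equation}\label{ck}
\min\; D(\mu\|P\circ W)+(I(\mu')-R)^+ .
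\end{equation}
The minimum is over $\mu,\mu'$ with input marginal $P$, equal output marginals, and $\ip{d}{\mu'}\ge\ip{d}{\mu}$. The MMI decoder has exponent at least $\min_\mu D(\mu\|P\circ W)+(I(\mu)-R)^+$, which equals $E$ when $\rho\le1$.
\end{lemma}

Finally, suppose that $W$ has capacity $\Ca>0$, a unique capacity-achieving input, and dispersion $\sigma^2$. The largest code with error probability $\lambda\in(0,1)$ satisfies \cite{Str,PPV}
\begin{equation}\label{strassen}
\log N=n\Ca+\sigma\sqrt n\,\Phi^{-1}(\lambda)+o(\sqrt n),
\end{equation}
where $\Phi$ is the normal distribution function. Constant composition codes attain \eqref{strassen}, even with ties counted as errors \cite{SMG}.

\section{Problem statement}\label{sec:problem}

\subsection{The angle of a metric}
Let $\Mc$ be the space of real $\X\times\Y$ matrices whose rows and columns sum to zero. Its dimension is
\[
\delta=(|\X|-1)(|\Y|-1).
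\]
Let $d^\circ$ be the orthogonal projection of a metric $d:\X\times\Y\to\mathbb R$ onto $\Mc$. Since $d-d^\circ$ has the form $a(x)+b(y)$, the two metrics rank the words of a constant composition code identically.

Let $\theta(d,W)\in[0,\pi]$ be the angle between $d^\circ$ and $(\log W)^\circ$, with $\theta=\pi$ if $d^\circ=0$. Thus $\theta=0$ exactly when $d$ is \emph{equivalent to ML}, that is,
\[
d(x,y)=s\log W(y|x)+a(x)+b(y),\qquad s>0.
\]
For a set $\Dc$ of $K$ metrics, put $\theta(\Dc,W)=\min_{d\in\Dc}\theta(d,W)$.

\subsection{The $\gamma$ game}
\begin{definition}
A message \emph{wins} for $d$ if it is the unique maximizer of $d^n(x_m,y)$. A \emph{$\Dc$-decoder} is any rule that outputs a message that wins for some $d\in\Dc$, or declares an error.
\end{definition}

The generalized linear decoders of \cite{AP,AZ}, with ties counted as errors, are $\Dc$-decoders: they select the winner with the largest score. We allow any selection. Note that a $\Dc$-decoder restricts to a $\Dc$-decoder on every subcode.

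Let $E_\Dc(R,P,W)$ be the supremum of the exponents of all $(P,R)$-sequences with $\Dc$-decoders. Here the code and the selection may depend on both $W$ and $\Dc$.

In the game, the designer fixes $K$ metrics, a $(P,R)$-sequence and $\Dc$-decoders. Nature then picks $W$ from a class $\Sc$, and the designer pays $\Esp(R,P,W)$ minus the exponent obtained. We denote the minimax payment by $\gamma_K$.

\begin{definition}
The triple $(W,P,R)$ is \emph{regular} if $W$ and $P$ are positive, $0<R<I(P,W)$, and the rows of $V_*$ are linearly independent.
\end{definition}

The last condition is automatic for binary inputs. It also holds, with $\rho\le1$, whenever $W$ has independent rows and $R$ is close to $I(P,W)$.

Some such condition is needed. Duplicate the inputs of a binary symmetric channel with a label $t\in\{0,1\}$, and take $d=\log W+ty$. Then $\theta>0$, but a code whose words all carry the same label sequence is decoded by ML.

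\section{Results}\label{sec:results}

In the next two subsections $(W,P,R)$ is regular. The constants $c,C>0$ may change from line to line. They depend only on the triple, uniformly over compact sets of regular triples. We take $\epsilon>0$ small and fixed, and then $n$ large. By \eqref{kkt}, $(\log W)^\circ=(1+\rho)\imath^\circ$. We put $G=\imath^\circ/|\imath^\circ|^2$, so that $G\in\Mc$ and $\ip{\imath}{G}=1$.

\subsection{From packing to covering}

Call a $(P,R)$-sequence an \emph{$\epsilon$-packing} if some decoder has error probability at most $e^{-n(E-\epsilon)}$ over $W$. We first show that such a code stays almost decodable under any small perturbation of $V_*$, even one with memory. Let $\mathbb P_*$ be the joint law of message and output over $V_*$, with expectation $\E_*$.

\begin{lemma}\label{lem:robust}
For an $\epsilon$-packing, let $\mathbb P$ be any joint law of the uniform message $M$ and a word $Z\in\Y^n$. Then
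\[
H(M|Z)\le C\Big(n\epsilon+D(\mathbb P\|\mathbb P_*)+\E\big(nR-\imath^n(X,Z)\big)^+\Big).
\]
\end{lemma}

\begin{IEEEproof}
Let $F$ be the error event and $S=\imath^n(X,Z)-nR$. By \eqref{kkt}, $V_*e^{\rho\imath}=We^{z}$, so
\begin{equation}\label{tilt}
\E_*\big[1_Fe^{\rho S}\big]\le e^{n\epsilon+o(n)}\le e^{2n\epsilon}.
\end{equation}

We improve $Z$ at random places until the decoder succeeds. Let $U_1,\dots,U_n$ be uniform on $[0,1]$ and independent of each other and of $(M,Z)$. Form $Z^{(k)}$ by replacing $Z_j$ with a fixed maximizer of $\imath(X_j,\cdot)$ whenever $U_j\le k/n$. Let $F_k$ and $S_k$ be $F$ and $S$ evaluated at $Z^{(k)}$.

Under $\mathbb P_*$, the word $Z^{(k)}$ is the output of a DMC whose rows have $\chi^2$-divergence at most $C(k/n)^2$ from those of $V_*$. Cauchy--Schwarz and \eqref{tilt} give
\[
\E_*\big[1_{F_k}e^{\rho S_k/2}\big]\le e^{n\epsilon+Ck^2/n}.
\]
By regularity no row of $V_*$ equals $Q$, so no function $\imath(x,\cdot)$ is constant. Hence
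\[
\E_*e^{-\rho(S_k-S)/2}\le(1-ck/n)^n\le e^{-ck}.
\]
A second use of Cauchy--Schwarz gives constants $c_1,c_2>0$ such that
\[
\E_*\big[1_{F_k}e^{\rho S/4}\big]\le e^{n\epsilon-2c_1k},\qquad 0\le k\le k_0=\lfloor c_2n\rfloor .
\]

Let $T$ be the least $k\le k_0$ for which the decoder succeeds on $Z^{(k)}$, or $k_0+1$ if there is none. Since $T=k\ge1$ implies $F_{k-1}$, summing over $k$ yields
\[
\E_*\exp\big(c_1T-\tfrac{\rho}{4}(-S)^+\big)\le Ce^{n\epsilon}.
\]
By the variational formula for divergence,
\[
c_1\E T\le D(\mathbb P\|\mathbb P_*)+\tfrac{\rho}{4}\E(-S)^++n\epsilon+C.
\]

Given $Z$ and $U$, describe $M$ as follows. First give $T$. If $T\le k_0$, give the letters $X_j$ with $U_j\le T/n$. Otherwise give $M$ itself, at cost $\log N\le CT$. The number of $j$ with $U_j\le T/n$ exceeds $T$ by at most $\max_k|\#\{j:U_j\le k/n\}-k|$. This maximum has mean $O(\sqrt n)$ by the Dvoretzky--Kiefer--Wolfowitz inequality. Therefore $H(M|Z)=H(M|Z,U)\le C\,\E T+O(\sqrt n)$.
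\end{IEEEproof}

\begin{theorem}\label{thm:cover}
Let $(W,P,R)$ be regular, let $0<\epsilon\le c$, and consider an $\epsilon$-packing. Let $\Delta\in\Mc$ satisfy $\ip{\imath}{\Delta}=0$ and $|\Delta|\le\sqrt\epsilon$. For each $n$, let $\Pi$ be a positive law on $\Y^n$ with $D(\Pi\|Q^n)\le n\epsilon$, whose average one-letter marginal tends to $Q$. Then for large $n$, the uniform message can be coupled with $Y\sim\Pi$ so that
\[
\big|\E\hat P_{(X,Y)}-\mu_*-\Delta\big|\le\epsilon\log^C(1/\epsilon).
\]
\end{theorem}

With $\Pi=Q^n$ and $\Delta=0$, the theorem says that the code is a nearly optimal lossy source code for the distortion $-\imath$. The usual route, through Marton's transportation inequality \cite{Mar,PV}, gives an error of order $\sqrt\epsilon$. That is as large as $\Delta$, and is of no use below.

Like Marton, we build the coupling one letter at a time. The new step is to postpone each letter with a small probability. This makes the perturbed observation less informative than an unperturbed one, in a sense modeled on the less noisy order of \cite{KM}. The postponed letters are handled in about $\log\log(1/\epsilon)$ further passes.

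\begin{IEEEproof}
Define $V$ by $P\circ V=\mu_*+\Delta$, so that $PV=Q$. For $\beta\in\mathbb R^\Y$ put $\Gamma\beta=P\otimes\beta-\ip{\imath}{P\otimes\beta}G$, and define the linear map
\[
L(\pi,q)=\pi\circ V+\Gamma(q-\pi V).
\]
Then $L(P,Q)=\mu_*+\Delta$. For distributions $\pi$ and $q$, the matrix $L(\pi,q)$ has marginals $\pi$ and $q$, and
\begin{equation}\label{neutral}
\ip{\imath}{L(\pi,q)-\pi\circ V}=0.
\end{equation}

Put $u=|\pi-P|+|q-Q|$. If $u$ is at most a small constant $u_0$, then $L(\pi,q)=\pi\circ V'$ for a channel $V'$ with $|V'-V|\le Cu$. The entries of $V$ and $V'$, and their $|\X|$ singular values, are bounded below. For a distribution $\xi=P+\alpha$ on $\X$, Taylor's formula gives
\[
D(\xi V'\|PV')=\int_0^1(1-s)\sum_y\frac{(\alpha V')(y)^2}{((P+s\alpha)V')(y)}\,ds .
\]
Replacing $V'$ with $V$ changes this by at most $Cu|\alpha|^2$, while $D(\xi V\|Q)\ge c|\alpha|^2$. So there is a constant $C_0\ge1$ such that $p=1/(1+C_0u)$ satisfies
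\begin{equation}\label{dom}
p\,D(\xi V'\|PV')\le D(\xi V\|Q)\quad\text{for all }\xi.
\end{equation}
Decrease $u_0$ so that $p\ge1/2$.

\emph{The coupling.} Draw $M$. We fill the coordinates of $Y$, and of an auxiliary word $Z$, in $J=\lceil\log_2\log(1/\epsilon)\rceil$ passes. Each pass visits in order the coordinates that are unfilled at its start. The \emph{history} records the outcomes of all earlier visits, but not $M$.

On visiting $j$, let $\pi$ be the law of $X_j$ given the history. Let $q$ be the conditional law under $\Pi$ of coordinate $j$, given the values of $Y$ filled so far. Define $u$ as above.
\begin{itemize}
\item If $u\le u_0$, the visit is \emph{good}. With probability $p$, draw $Z_j\sim V'(\cdot|X_j)$ and set $Y_j=Z_j$. Otherwise leave $j$ unfilled.
\item If $u>u_0$, the visit is \emph{bad}. Put $p=1$ and $V'=V$. Draw $Z_j\sim V(\cdot|X_j)$ and, independently, $Y_j\sim q$.
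\end{itemize}
Inequality \eqref{dom} holds in both cases. After the last pass, fill the remaining $Y_j$ one at a time from their conditional laws $q$. Let $a_r$ be $n\epsilon$ plus the expected sum of $u^2$ over the visits of the first $r$ passes.

\emph{Step 1: the law of $Y$.} Whenever $Y_j$ is filled, its law given the history is $q$. So for each $y\in\Y^n$, the $\Pi$-probability of $y$ given the filled values is a martingale. It starts at $\Pi(y)$ and ends at $1\{Y=y\}$, hence $Y\sim\Pi$. Also, $\Pi(Y)$ is the product of the numbers $q(Y_j)$ over the fillings. Pinsker's inequality and $p\ge1/2$ give
\begin{equation}\label{qsum}
\E\sum_{\text{visits}}|q-Q|^2\le4\,\E\sum_{\text{visits}}p\,D(q\|Q)\le4n\epsilon .
\end{equation}

\emph{Step 2: the posteriors during one pass.} Let $\tilde Z$ be a further output of $V^n$ on input $X$. It is independent of everything else given $M$, and never enters the history. At any moment of a pass, restrict $\tilde Z$ to the coordinates that the pass has yet to visit. Let $\Psi$ be the divergence of its law, given the history, from the product of copies of $Q$.

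Fix the history before a visit to $j$. Let $Z'$ be the restriction of $\tilde Z$ to the later coordinates of the pass, and let $\Psi'$ be the corresponding divergence. Let $\xi$ be the law of $X_j$ given the history and $Z'$. The chain rule and \eqref{dom} give
\begin{align*}
\Psi&=\Psi'+\E D(\xi V\|Q)\\
&\ge(1-p)\Psi'+p\big[\Psi'+\E D(\xi V'\|PV')\big].
\end{align*}
The bracket is the divergence of $(Z_j,Z')$, with $Z_j\sim V'(\cdot|X_j)$, from the product of $PV'$ and copies of $Q$. Expand it with $Z_j$ first. It equals $D(\pi V'\|PV')$ plus the expected divergence of $Z'$ given $Z_j$.

Given the history, the decision to fill and the extra letter drawn at a bad visit are independent of $M$. So the visit decreases $\Psi$ in expectation by at least $p\,D(\pi V'\|PV')\ge c|\pi-P|^2$. Let $\Psi_r$ be the expected value of $\Psi$ at the start of pass $r+1$. Summing over that pass,
\begin{equation}\label{pisum}
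\E\sum_{\text{pass }r+1}|\pi-P|^2\le C\Psi_r .
\end{equation}

\emph{Step 3: $\Psi_r\le Ca_r$.} Stop after pass $r$, with history $\Hc$ and unfilled set $B$. For this step only, complete $Z$ by setting $Z_B=\tilde Z_B$. Let $V_j$ be the channel that produced $Z_j$, and put
\[
\Lambda=\E\sum_jD\big(V_j(\cdot|X_j)\,\|\,V_*(\cdot|X_j)\big).
\]
Since $|V-V_*|^2\le C\epsilon$ and $|V'-V|\le Cu$, we have $\Lambda\le Ca_r$.

Consider the process that follows the same rules, as functions of the history, but draws every $Z_j$ from $V_*(\cdot|X_j)$. It gives $(M,Z)$ the law $\mathbb P_*$, and the divergence of our process from it is $\Lambda$. So the law $\mathbb P$ of $(M,Z)$ satisfies $D(\mathbb P\|\mathbb P_*)\le\Lambda$.

Next we show that $\imath^n(X,Z)$ concentrates. Put
\begin{align*}
e(x)&=\textstyle\sum_yV(y|x)\,\imath(x,y),\\
f_j(x)&=\textstyle\sum_y(V_j-V)(y|x)\,\imath(x,y).
\end{align*}
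By \eqref{neutral}, $f_j$ has mean zero under the posterior $\pi$ at the time $Z_j$ is drawn. The rows of $V_j$ are independent, so there is a bounded $g_j$, determined by the history at that time, with $\sum_yV_j(y|x)g_j(y)=f_j(x)$ for all $x$. Split $\imath(X_j,Z_j)-e(X_j)$ into $g_j(Z_j)$ and a remainder. The first part has mean zero given the history. The remainder has mean zero given the history and $M$. Each of the two sums over $j$ is therefore a martingale with at most $n$ nonzero bounded increments. Since $\sum_je(X_j)=n\ip{e}{P_n}=nR+o(n)$,
\[
\E|\imath^n(X,Z)-nR|=o(n).
\]
Lemma \ref{lem:robust} now gives $H(M|Z)\le Ca_r$.

By the definition of $\Psi_r$, and by the chain rule over visits,
\begin{align*}
\Psi_r&=\E\sum_{j\in B}D\big(V(\cdot|X_j)\|Q\big)-I(M;Z_B|\Hc),\\
I(M;\Hc)&=\E\sum_{\text{visits}}p\,I(\pi,V')\le\E\sum_{j\notin B}D\big(V_j(\cdot|X_j)\|Q\big).
\end{align*}
Also $I(M;\Hc)+I(M;Z_B|\Hc)\ge\log N-H(M|Z)$. Combining these,
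\[
\Psi_r\le\E\,\imath^n(X,Z)+\Lambda-\log N+H(M|Z)\le Ca_r .
\]

\emph{Step 4: few coordinates are exceptional.} By \eqref{qsum}, \eqref{pisum} and Step 3, $a_{r+1}\le C_1a_r$ for a constant $C_1\ge1$. Let $m_r$ be the expected number of coordinates unfilled after pass $r$, with $m_0=n$. A visit leaves its coordinate unfilled with probability at most $C_0u$. By Cauchy--Schwarz,
\[
m_r\le C_0\sqrt{m_{r-1}a_r}\le\sqrt{m_{r-1}b},\qquad b=C_0^2C_1^Jn\epsilon .
\]
Hence $m_J\le b\,(n/b)^{2^{-J}}\le b\,\epsilon^{-2^{-J}}\le3b$. The expected number of bad visits is at most $a_J/u_0^2$. So, in expectation, all but $Cb$ coordinates are filled at good visits.

Let $\bar\pi$ and $\bar q$ be the expected sums of $p\pi$ and $pq$ over the good visits. By linearity, the expected joint counts of $(X_j,Y_j)$ on the coordinates filled at these visits are $L(\bar\pi,\bar q)$. The vectors $\bar\pi$ and $\bar q$ are the expected letter counts of $X$ and $Y$ on the same coordinates. They are therefore within $Cb+o(n)$ of $nP$ and $nQ$. It follows that
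\[
|\E\hat P_{(X,Y)}-L(P,Q)|\le Cb/n+o(1).
\]
Since $C_1^J$ is at most a fixed power of $\log(1/\epsilon)$, the theorem follows.
\end{IEEEproof}

\subsection{Optimal metrics for the error exponent}

The next lemma collects standard consequences of concentration. Bounds like \eqref{div} are studied in \cite{PV}.

\begin{lemma}\label{lem:conc}
Consider a code of type $P_n$ with a decoder, a channel $V$ with entries at least $c$, and a metric with $|d|=1$. Put $h(y)=\max_md^n(x_m,y)$. Let $\A$ be a set of messages, each decoded correctly over $V$ with probability at least $1/2$. Let $\Pi$ be the output law for a uniform message in $\A$. Then
\begin{align}
D(\Pi\|Q^n)&\le nD(V\|Q|P_n)-\log|\A|+C\sqrt n,\label{div}\\
\E_\Pi h&\ge n\ip{d}{P_n\otimes Q}-C\sqrt{nD(\Pi\|Q^n)}.\label{low}
\end{align}
If each message in $\A$, when sent, also wins for $d$ with probability at least $1/(2K)$, then
\begin{equation}\label{up}
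\E_\Pi h\le n\ip{d}{P_n\circ V}+C\sqrt{Kn}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Given $m\in\A$, the functions $f_m=\log(V^n(\cdot|x_m)/\Pi)$ and $h-d^n(x_m,\cdot)$ have bounded differences, and so have variance at most $Cn$. The second vanishes when $m$ wins, which gives \eqref{up} by Chebyshev's inequality.

With probability at least $1/4$, the message $m$ is decoded and $f_m\le\E f_m+C\sqrt n$. So its decoding region has $\Pi$-measure at least $\frac14e^{-\E f_m-C\sqrt n}$. These measures sum to at most one. By Jensen's inequality, the average of $\E f_m$ is at least $\log|\A|-C\sqrt n$. That average equals $nD(V\|Q|P_n)-D(\Pi\|Q^n)$, which proves \eqref{div}.

For \eqref{low}, use $h\ge d^n(x_1,\cdot)$, Pinsker's inequality, and the bound $\sum_jD(\Pi_j\|Q)\le D(\Pi\|Q^n)$ on the one-letter marginals $\Pi_j$.
\end{IEEEproof}

\begin{theorem}\label{thm:exp}
Let $(W,P,R)$ be regular, let $\Dc$ be any finite set of metrics, and put $\theta=\theta(\Dc,W)$. Then
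\[
\Esp(R,P,W)-E_\Dc(R,P,W)\ge\frac{c\,\theta^2}{\log^C(10/\theta)},
\]
where the right side is read as $0$ at $\theta=0$. If $\rho\le1$, then also
\[
\Esp(R,P,W)-E_\Dc(R,P,W)\le C\theta^2 .
\]
The constants do not depend on $\Dc$ or on its size.
\end{theorem}

The second bound is achieved by random coding. So in this range of rates, no code reduces the loss of random coding by more than a polylogarithmic factor.

\begin{IEEEproof}
\emph{Converse.} Suppose that $E_\Dc>E-\epsilon$ for a small $\epsilon>0$. Then there is an $\epsilon$-packing whose decoder is a $\Dc$-decoder. Define $V_1$ by $P\circ V_1=\mu_*+(3\epsilon/\rho)G$. By \eqref{pyth}, $D(V_1\|W|P)<E-2\epsilon$. The error probability over $V_1$ is at most
\[
\Pr\Big\{\log\frac{V_1^n(Y|X)}{W^n(Y|X)}>n(E-2\epsilon)\Big\}+e^{-n\epsilon},
\]
where $Y$ is the output of $V_1$. This tends to zero by the law of large numbers.

So at least half of the messages are decoded over $V_1$ with probability at least $1/2$. Each of them wins for some metric with probability at least $1/(2K)$. Along a subsequence, one metric $d\in\Dc$ serves a set $\A$ of at least $N/(2K)$ of them. Since $d$ has winners, $d^\circ\ne0$. Replace $d$ by $d^\circ/|d^\circ|$, and write
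\begin{equation}\label{decomp}
d=\cos\vartheta\;\imath^\circ/|\imath^\circ|+\sin\vartheta\;\Delta_0,\qquad \vartheta=\theta(d,W).
\end{equation}
Here $\Delta_0\in\Mc$ is a unit vector orthogonal to $\imath$, or zero if $\sin\vartheta=0$.

Let $\Pi$ and $h$ be as in Lemma \ref{lem:conc}, for the channel $V_1$. Since $D(V_1\|Q|P)\le R+C\epsilon$, inequality \eqref{div} gives $D(\Pi\|Q^n)\le n\epsilon'$ with $\epsilon'=C\epsilon\ge\epsilon$. The average marginal of $\Pi$ is $P_nV_1$, which tends to $Q$. Apply Theorem \ref{thm:cover} with $\epsilon'$ and $\Delta=\sqrt{\epsilon'}\Delta_0$. Under the resulting coupling $h(Y)\ge d^n(X,Y)$, so
\[
n^{-1}\E_\Pi h\ge\ip{d}{\mu_*}+\sqrt{\epsilon'}\sin\vartheta-\epsilon'\log^C(1/\epsilon').
\]
On the other hand, \eqref{up} gives $n^{-1}\E_\Pi h\le\ip{d}{\mu_*}+C\epsilon$. Therefore $\sin\vartheta\le\sqrt\epsilon\log^C(1/\epsilon)$.

It remains to exclude $\vartheta$ near $\pi$. By \eqref{low} and \eqref{up},
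\[
\ip{d}{\mu_*-P\otimes Q}\ge-C\sqrt\epsilon .
\]
But $\mu_*-P\otimes Q$ lies in $\Mc$, and its inner product with $\imath^\circ$ is $R+D(P\otimes Q\|\mu_*)\ge R$. For small $\epsilon$, \eqref{decomp} then forces $\vartheta\le\pi/2$. Hence
\[
\theta\le\vartheta\le\sqrt\epsilon\log^C(1/\epsilon).
\]
In particular $\theta\le C\epsilon^{1/4}$. If $\theta>0$, this gives $\log(1/\epsilon)\le C\log(10/\theta)$, and so $\epsilon\ge c\theta^2/\log^C(10/\theta)$. Now let $\epsilon$ decrease to $E-E_\Dc$. If that difference is not small, the bound holds after decreasing $c$.

\emph{Achievability.} Use Lemma \ref{lem:ck} with a metric at angle $\theta$. Let $\mu,\mu'$ be feasible in \eqref{ck}, with output marginal $Q'$, and put $t=|\mu'-\mu|$. Since $\mu'-\mu\in\Mc$, the constraint implies $\ip{\imath}{\mu'-\mu}\ge-|\imath^\circ|\theta t$. We have
\[
I(\mu')=D(\mu'\|\mu_*)+\ip{\imath}{\mu'}-D(Q'\|Q).
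\]
By \eqref{pyth} and $\rho\le1$, the objective in \eqref{ck} is at least
\begin{multline*}
E+D(\mu\|\mu_*)+\rho\big[D(\mu'\|\mu_*)-D(Q'\|Q)\big]\\
+\rho\ip{\imath}{\mu'-\mu}.
\end{multline*}
By data processing, $D(Q'\|Q)$ is at most the average of $D(\mu\|\mu_*)$ and $D(\mu'\|\mu_*)$. By Pinsker's inequality, their sum is at least $t^2/4$. So the objective is at least
\[
E+\rho\big(t^2/8-|\imath^\circ|\theta t\big)\ge E-2\rho|\imath^\circ|^2\theta^2 .
\]
\end{IEEEproof}

\subsection{Optimal metrics for the dispersion}

In this subsection $W$ is positive with at least two rows, its rows are independent, and its capacity-achieving input $P$ has full support. Independence of the rows makes $P$ unique. Every positive binary-input channel with $\Ca>0$ qualifies. We now put $Q=PW$ and $\imath=\log(W/Q)$, and define $G$ as before.

The next lemma improves Marton's inequality by a factor $\sqrt\eta$ for the outputs of two channels at distance $\eta$. Its proof combines the derivative formula behind the area theorem \cite{MMRU} with a flow argument in the manner of \cite{OV}.

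\begin{lemma}\label{lem:flow}
Let $V_1,V_2$ be channels with $PV_a=Q$ and $|V_a-W|\le\eta\le c$. Let $\Pi_1,\Pi_2$ be their output laws for the same arbitrary input law on $\X^n$. If changing one letter changes $h:\Y^n\to\mathbb R$ by at most $2$, then
\[
|\E_{\Pi_1}h-\E_{\Pi_2}h|\le C\sum_{a=1}^2\sqrt{n\eta\,D(\Pi_a\|Q^n)} .
\]
\end{lemma}

\begin{IEEEproof}
Let $V_0(y|x)=W(y|x)-A\eta\,(W(y|x)-Q(y))$, where $A$ is a large constant and $\eta$ is small given $A$. We compare each $V_a$ with $V_0$. Put $\dot V=V_a-V_0$, and let $\Pi^s$ be the output law of $V^s=V_0+s\dot V$ for $0\le s\le1$. Let $P+\alpha_j$ be the law of $X_j$ given the outputs $Y_{\sim j}$ other than $Y_j$. Since $P\dot V=0$, every function $f$ satisfies
\[
\frac{d}{ds}\E_{\Pi^s}f=\sum_j\E\sum_y(\alpha_j\dot V)(y)\,f(y,Y_{\sim j}).
\]
The vector $\alpha_j\dot V$ sums to zero. Therefore
\begin{align*}
\Big|\frac{d}{ds}\E_{\Pi^s}h\Big|&\le CA\eta\sum_j\E|\alpha_j|,\\
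\frac{d}{ds}D(\Pi^s\|Q^n)&=\sum_j\E\ip{\alpha_j\dot V}{\ell_j},
\end{align*}
where $\ell_j=\log(1+\alpha_jV^s/Q)$.

For small $\eta$ we have $|\alpha_j\dot V-A\eta\,\alpha_jV^s|\le2\eta|\alpha_j|$. We also have $\ip{\alpha_jV^s}{\ell_j}\ge|\alpha_jV^s|^2\ge c|\alpha_j|^2$ and $|\ell_j|\le C|\alpha_j|$, with constants independent of $A$. For $A$ large, the derivative of the divergence is thus at least $\eta\sum_j\E|\alpha_j|^2$. So
\[
\int_0^1\sum_j\E|\alpha_j|^2\,ds\le D(\Pi_a\|Q^n)/\eta ,
\]
and Cauchy--Schwarz completes the proof.
\end{IEEEproof}

\begin{theorem}\label{thm:disp}
Let $W$ be positive with independent rows and $\Ca>0$, and let its capacity-achieving input have full support. Fix $\lambda\in(0,1)$ and a finite set $\Dc$. Let $N_n$ be the largest size of a code, of any composition, with error probability at most $\lambda$ under a $\Dc$-decoder. If $\theta(\Dc,W)=0$, then $N_n$ satisfies \eqref{strassen}. Otherwise there is $c'>0$, depending on $W$, $\Dc$ and $\lambda$, such that for large $n$
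\[
\log N_n\le n\Ca+\sigma\sqrt n\,\Phi^{-1}(\lambda)-c'\sqrt n .
\]
\end{theorem}

\begin{IEEEproof}
The first claim follows by using constant composition codes. For the second, suppose that no $c'$ exists. Then \eqref{strassen} holds along a subsequence. We show that $\theta(\Dc,W)=0$. Constants may now depend on $K$ and $\lambda$.

Put $t=\log N-n^{1/4}$. Since $P$ has full support, $\imath^n(x_m,Y)$ has mean $n\Ca$ for every message $m$. By the strong converse for each type, there is $\zeta_n\to0$ such that types farther than $\zeta_n$ from $P$ contribute $o(1)$ to the probability of success. Call the other messages \emph{near}. By the central limit theorem, each near message has $\Pr\{\imath^n>t\}=1-\lambda+o(1)$, uniformly. The decoding regions are disjoint, so $\Pr\{\text{success},\,\imath^n\le t\}\le e^t/N\to0$. Consequently
\begin{multline*}
1-\lambda\le(1-\lambda)\Pr\{\text{near}\}\\
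-\Pr\{\text{near},\ \imath^n>t,\ \text{error}\}+o(1).
\end{multline*}
The first probability therefore tends to one and the second to zero. By Markov's inequality and a count of types, there is a subcode of a single type $P_n\to P$, of log-size $\log N-O(\log n)$, whose messages all satisfy
\begin{equation}\label{np}
W^n(\imath^n>t,\ \text{error}\mid x_m)=o(1)
\end{equation}
uniformly. We work with this subcode.

For fixed $b$ and fixed $\Delta\in\Mc$ orthogonal to $\imath$, consider the channel $V$ with
\[
P\circ V=P\circ W+(bG+\Delta)/\sqrt n .
\]
The $\chi^2$-divergence of $V^n(\cdot|x_m)$ from $W^n(\cdot|x_m)$ is bounded, so \eqref{np} also holds over $V$. Over $V$, the sum $\imath^n$ has mean $n\Ca+(b+o(1))\sqrt n$ and variance at most $Cn$. Choose the constant $b$ large, independently of $\Delta$. Then for large $n$, every message is decoded over $V$ with probability at least $1/2$.

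Let $V_1$ be this channel for $\Delta=0$. As before, along a subsequence, there are $d\in\Dc$ and a set $\A$ containing a fraction at least $1/K$ of the subcode, whose messages win for $d$ over $V_1$ with probability at least $1/(2K)$. Normalize $d$ and decompose it as in \eqref{decomp}. For $\tau\ge1$, let $V_2$ be the channel for $\Delta=\tau\Delta_0$.

Let $\Pi_1,\Pi_2$ be the output laws for a uniform message in $\A$. We have $nD(V_a\|Q|P_n)=n\Ca+(b+o(1))\sqrt n$. So \eqref{div} gives $D(\Pi_a\|Q^n)\le C\sqrt n$ for large $n$, with $C$ independent of $\tau$. By \eqref{up}, and because $h$ is at least the score of the sent codeword,
\begin{align*}
\E_{\Pi_1}h&\le n\ip{d}{P_n\circ V_1}+C\sqrt n,\\
\E_{\Pi_2}h&\ge n\ip{d}{P_n\circ V_1}+(\tau\sin\vartheta-o(1))\sqrt n .
\end{align*}
Lemma \ref{lem:flow}, with $\eta=C\tau/\sqrt n$, bounds the difference by $C\sqrt{\tau n}$. Thus $\tau\sin\vartheta\le C\sqrt\tau$ for every $\tau\ge1$, and $\sin\vartheta=0$.

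Finally, \eqref{low} and \eqref{up} give $\ip{d}{P\circ W-P\otimes Q}\ge0$. This excludes $\vartheta=\pi$, so $\vartheta=0$.
\end{IEEEproof}

The parallel channels of the introduction satisfy these hypotheses. There a product code loses only $O(\sqrt n)$ nats, so the order $\sqrt n$ cannot be improved in general.

\subsection{Unconstrained codes and the value of the game}

Let $R_{\mathrm{cr}}$ be the critical rate of $W$. For $R_{\mathrm{cr}}<R<\Ca$, the reliability function is $E(R,W)=\max_P\Esp(R,P,W)$, and its slope is at least $-1$ \cite{CKbook}. Let $E_\Dc(R,W)$ be the best exponent of $\Dc$-decoders over all codes of rate $R$.

\begin{corol}\label{cor:free}
Let $W$ be positive and $R_{\mathrm{cr}}<R<\Ca$. Suppose that the input is binary or that the maximizing $P$ is unique. Then $E_\Dc(R,W)=E(R,W)$ if and only if some $d\in\Dc$ is equivalent to ML on $\mathrm{supp}(P)\times\Y$. If the support is all of $\X$, as it always is for binary inputs, then both bounds of Theorem \ref{thm:exp} hold for $E(R,W)-E_\Dc(R,W)$.
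\end{corol}

\begin{IEEEproof}
Passing to the most common type among the better half of the messages shows that $E_\Dc(R,W)=\sup_{P'}E_\Dc(R,P',W)$.

We first check that a maximizer $P$ is regular on its support $\X_0$. This is clear for binary inputs. Otherwise suppose $\alpha V_*=0$ for some nonzero $\alpha$ on $\X_0$, and put $P'=P+s\alpha$ for small $s$. Then $P'V_*=Q$. By \eqref{kkt} and data processing, every $V$ satisfies
\begin{multline*}
D(V\|W|P')+\rho I(P',V)-\ip{z}{P'}\\
=(1+\rho)D(V\|V_*|P')-\rho D(P'V\|Q)\ge0 .
\end{multline*}
So $\Esp(R',P',W)\ge\ip{z}{P'}-\rho R'$ for all $R'$. For $R'=R$ and one sign of $s$, this contradicts uniqueness. For $P'=P$ and $R'<R$, the same inequality and the bound on the slope give $\rho\le1$. The ``if'' part now follows from Theorem \ref{thm:exp} on $\X_0$.

If $\X_0=\X$, the maximizers have a compact neighborhood of regular distributions. Theorem \ref{thm:exp} applies uniformly there. Outside it, $\Esp(R,\cdot,W)\le E(R,W)-c$. This proves both bounds, and hence the ``only if'' part in this case.

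Now let $\X_0\ne\X$ and $E_\Dc(R,W)=E(R,W)$. A diagonal argument gives a $(P,R)$-sequence with exponent $E(R,W)$. Its words have $o(n)$ letters outside $\X_0$, which form $e^{o(n)}$ possible patterns. If a metric has the form $a(x)+b(y)$ on $\X_0\times\Y$, a word can win for it only if no other word has the same pattern. Discard these $e^{o(n)}$ words.

In the remaining words, replace the outside letters by a fixed letter of $\X_0$, and keep the decoder. Since $W$ is positive, the exponent is unchanged. When decoding succeeds, the sent word is within $o(n)$ of the best score for a metric whose restriction to $\X_0\times\Y$ has nonzero projection. So \eqref{up} holds with an error $o(n)$, which is all that the converse of Theorem \ref{thm:exp} uses. That converse, applied for every small $\epsilon$, shows that one of the restricted metrics has angle zero.
\end{IEEEproof}

\begin{corol}\label{cor:game}
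Let $\Sc$ be a compact class of channels with nonempty interior, such that $(W,P,R)$ is regular with $\rho\le1$ for all $W\in\Sc$. If $\delta=1$, then $\gamma_2=0$. If $\delta\ge2$, then for all $K\ge2$,
\[
\frac{c\,K^{-2/(\delta-1)}}{\log^CK}\le\gamma_K\le C\,K^{-2/(\delta-1)} .
\]
The lower bound holds even if the code and the selection rule may depend on the channel.
\end{corol}

For binary input and ternary output, the case singled out in \cite{AP}, this reads $\gamma_K=K^{-2+o(1)}$. In particular, on such a class no generalized linear decoder attains the ML exponent on every channel, whatever the code.

\begin{IEEEproof}
Multiply the entries of an interior channel $W$ by $e^{\Delta(x,y)}$, for a small $\Delta\in\Mc$, and normalize the rows. This adds $\Delta$ to $(\log W)^\circ$. So the directions of $(\log W)^\circ$, for $W\in\Sc$, contain an open subset of the unit sphere of $\Mc$. If $\delta\ge2$, a volume count shows that any $K$ metrics leave some $W\in\Sc$ with $\theta(\Dc,W)\ge cK^{-1/(\delta-1)}$. Theorem \ref{thm:exp} gives the lower bound.

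For the upper bound, take a net of $K$ points on this sphere with radius $CK^{-1/(\delta-1)}$. If $\delta=1$, take both points of the sphere. Use the codes of Lemma \ref{lem:ck}, and select the winner with the largest empirical mutual information. An error requires that the metric nearest to $\log W$ fails, or that the MMI decoder fails. The first event has exponent at least $E-C\theta(\Dc,W)^2$, and the second at least $E$.
\end{IEEEproof}

\section{Discussion}

Two metrics suffice for binary input and output because $\Mc$ is then a line, so that one of them is equivalent to ML. Under our positivity and rank assumptions, this is the only way for a metric to be optimal in exponent above the critical rate. The same holds for the dispersion when the capacity-achieving input has full support. A structured code can hide a wrong metric at the level of capacity, but not at these finer levels.

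Several questions remain. We do not know whether the logarithmic factor in Theorems \ref{thm:cover} and \ref{thm:exp} is needed; it comes from losing a constant in each pass of the coupling. Channels with zero entries are not covered. The upper bound of Corollary \ref{cor:game} compares the $K$ winners by empirical mutual information, and we do not claim it for selection by largest score. Finally, we do not determine the first-order rate fraction $\beta_K$ of \cite{AP}.

\end{document}
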